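# Second-Order Limit Points of Generational Evolutionary Pattern Search for Unconstrained and Linearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart's convergence theory for evolutionary pattern search algorithms (EPSAs) guarantees a first-order (KKT) limit point on linearly constrained problems. We prove second-order guarantees within the same framework. We consider EPSAs with fair selection, elitist generational replacement, symmetric conforming patterns that generate the integer lattice, and step length factors that are powers of one integer. Suppose that the objective is twice continuously differentiable and has a bounded level set. If strict complementarity holds at the KKT points, then from every initial population some limit point almost surely satisfies the second-order necessary conditions. Hessians may be singular, and saddle points need not be isolated. If the cumulative expansion of the step length is bounded, the limit of every refining subsequence satisfies these conditions. If instead every KKT point is semistable, then some limit point is almost surely a strict local minimizer, even without strict complementarity.

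## 1 Introduction

An evolutionary pattern search algorithm (EPSA) is a real-coded evolutionary algorithm (EA) that draws its mutations from a finite pattern of offsets, scaled by a single adaptive step length. We study EPSAs on problems

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega=\{x\in\mathbf R^n\mid a_i^Tx\le b_i,\ i=1,\dots,m\},\end{array}\tag{1}$$

where $a_i\in\mathbf Z^n$ and $b_i\in\mathbf R$. Every system $l\le Ax\le u$ with rational $A$ can be written in this way, and $m=0$ is the unconstrained case.

Hart [11] shows that an EPSA almost surely has a *refining subsequence*: a convergent subsequence of best points along which the step length is contracted and tends to zero. His main theorem states that its limit is a KKT point if $f$ is strictly differentiable there and the patterns conform to the nearby constraints. This limit may be a saddle point.

For ordinary pattern search this gap is real. Audet [4] shows that second-order conditions cannot be guaranteed, and Abramson [1] obtains nonnegative curvature only along poll directions. The published second-order results that we know use richer sampling. Mesh adaptive direct search and its relatives need a dense set of directions [2, 8]. Other methods estimate curvature [3, 10] or sample from a sphere with specially chosen step lengths [14]. The covering step of [5] yields local minimizers by sampling densely in a ball whose radius does not shrink.

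For the (1+1) evolution strategy, first-order complexity bounds are now available on smooth nonconvex functions [12]. The closest result to ours among adaptive EAs is due to Glasmachers [9], who proves that this Gaussian strategy passes the saddle point of a nondegenerate quadratic without constraints.

Our main result is that a finite pattern suffices when it is used by a population. An offspring that is worse than its parent may survive and be mutated again, so the population reaches sums of offsets. Our analysis has the following features:

- **Algorithm**: We add no search step, curvature model or sufficient decrease test. We do restrict Hart's framework. Selection must be fair and replacement generational (Assumption 1), the patterns must be symmetric, conforming and generate the integer lattice (Assumption 2), and the step length factors must be powers of one integer.
- **Objective Function**: We assume a bounded level set. The main theorem needs two continuous derivatives only near the saddle points that it excludes. These may be degenerate and nonisolated.
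- **Constraints**: Saddle points may lie on any face of $\Omega$, provided that strict complementarity holds there. The active constraints may be linearly dependent.
- **Guarantee**: From every initial population, almost surely some refining subsequence has a limit that is not such a saddle point. This holds for every refining subsequence if the cumulative expansion of the step length is bounded.

Section 2 defines EPSAs and recalls the first-order theory. Section 3 proves the main theorem. Section 4 replaces strict complementarity by semistability of the KKT points and obtains strict local minimizers.

## 2 Evolutionary Pattern Search Algorithms

Figure 1 restates the algorithm of [11]. A *pattern* is a finite subset of $\mathbf Z^n\setminus\{0\}$, taken from a fixed finite family. We set $f=+\infty$ outside $\Omega$. The **selection** function returns $N$ members of $X_t$, possibly with repetitions. The **crossover** function takes each coordinate from one of its two parents. The **compose** function returns $N$ of the old points and offspring, including the new best point.

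```
Given Δ_0 > 0 and a population X_0 of N points of Ω, with best point x*_0
Select a pattern S for x*_0; no offset is marked
Repeat t = 0, 1, ...
    Y = selection(X_t)
    For i = 1 : N
        With probability χ, y_i = crossover of two random members of Y;
            otherwise y_i = a random member of Y
        With probability μ
            Draw s uniformly from S
            If y_i = x*_t, mark s
            If y_i + Δ_t s is feasible, y_i = y_i + Δ_t s
    X_{t+1} = compose(X_t, {y_1, ..., y_N})
    If f(y_i) < f(x*_t) for some i                    (improvement)
        x*_{t+1} = the best y_i;  Δ_{t+1} = θ_t Δ_t
    ElseIf every offset in S is marked                (contraction)
        x*_{t+1} = x*_t;  Δ_{t+1} = λ_t Δ_t
    Else
        x*_{t+1} = x*_t;  Δ_{t+1} = Δ_t
    After an improvement or a contraction,
        select a pattern S for x*_{t+1} and erase the marks
```

Figure 1: **Pseudo Code for EPSAs**

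A *stage* consists of the iterations from one pattern selection to the next. The best point $x$, the step length $\Delta$ and the pattern $S$ are constant during a stage. The stage is *blocked* if $f(x+\Delta s)\ge f(x)$ for all $s\in S$. This property is determined when the stage begins, and only a blocked stage can end in a contraction. A *refining subsequence* is a convergent subsequence of $\{x_t^*\}$, indexed by contractions, along which $\Delta_t\to0$.

### 2.1 Convergence Theory

Throughout, $f(x_0^*)<\infty$ and the level set $\{x\in\Omega\mid f(x)\le f(x_0^*)\}$ is bounded. There are an integer $\tau\ge2$ and a constant $\Theta$ such that $\theta_t\in[1,\Theta]$ and $\lambda_t\in[1/\Theta,1)$ are integer powers of $\tau$. We also make the following two assumptions throughout. Subject to these conditions, all choices may depend on the history of the run.

**Assumption 1** *There is $\pi>0$ such that for every $t$, $y\in X_t$ and $s\in S$, the following event has conditional probability at least $\pi$, given the history. Every offspring arises by applying the mutation $s$ to a copy of $y$, and $X_{t+1}$ consists of copies of $x_t^*$ and of offspring, with at least one offspring.*

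We call this event the *move* from $y$ along $s$. Assumption 1 holds for a standard elitist generational EA. It suffices that $N\ge2$, $\chi<1$, $\mu>0$, that **compose** keeps $x_t^*$ and the best $N-1$ offspring, and that **selection** is *fair*: it includes any given individual with probability bounded away from zero. Tournament selection with replacement is fair.

Fix $\epsilon>0$. Let $I(x,\epsilon)=\{i\mid b_i-a_i^Tx\le\epsilon\}$, and for an index set $I$ let $T_I=\{d\mid a_i^Td\le0,\ i\in I\}$.

**Assumption 2** *For each $I$ there is a finite set $G_I=-G_I\subset\mathbf Z^n$ such that $G_I\cap T_I$ generates the cone $T_I$, and $G_I\cap\operatorname{span}T_I$ generates the group $\mathbf Z^n\cap\operatorname{span}T_I$. A pattern selected for $x$ contains $G_I$ for every $I\subseteq I(x,\epsilon)$.*

This is a conforming condition in the style of Lewis and Torczon [13], strengthened by symmetry and the group condition. Such sets exist because the cones are rational. For bound constraints the single pattern $\{\pm e_1,\dots,\pm e_n\}$ suffices.

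Coordinate-wise crossover gives two properties that we use repeatedly.

**(P1)** If the population lies in a coset of $\delta\mathbf Z^n$, where $\delta\in\Delta_0\tau^{\mathbf Z}$, then it stays in that coset until the step length falls below $\delta$.

**(P2)** If $X_t$ lies in a cube with sides parallel to the axes, then $X_{t+1}$ lies in the concentric cube whose half-width is larger by a fixed multiple of $\Delta_t$.

The next two results are the first-order theory of [11], which builds on Audet and Dennis [6]. We include the short proofs for our setting.

**Proposition 1** *With probability one, $\liminf_t\Delta_t=0$ and a refining subsequence exists.*

**Proof.** Moves from the best point along all offsets would end the current stage, so every stage ends almost surely. Suppose that the step lengths have a positive minimum $\delta$. Then all points lie in finitely many cosets of $\delta\mathbf Z^n$, those of the coordinate-wise recombinations of $X_0$. The level set contains finitely many such points, so there are finitely many improvements. All later stages end in contractions, which is a contradiction. Boundedness now gives a refining subsequence. ■

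For $\hat x\in\Omega$ write $I=I(\hat x,0)$ and $T=T_I$. The point $\hat x$ is a KKT point if $\nabla f(\hat x)^Td\ge0$ for all $d\in T$.

**Theorem 1 ([11], Theorem 5)** *If $f$ is strictly differentiable at the limit $\hat x$ of a refining subsequence, then $\hat x$ is a KKT point.*

**Proof.** Late in the subsequence, each $s\in G_I\cap T$ belongs to the pattern and gives a feasible point that is no better than the best point. Hence $\nabla f(\hat x)^Ts\ge0$, and these vectors generate $T$. ■

## 3 Second-Order Analysis

### 3.1 Overview

Let $\hat x$ be a KKT point near which $f$ is the restriction of a $C^2$ function. Define

$$L=\{d\mid a_i^Td=0,\ i\in I\},\qquad \mathcal C=\{d\in T\mid\nabla f(\hat x)^Td=0\}.$$

The *second-order necessary condition* is that $d^T\nabla^2f(\hat x)d\ge0$ for all $d\in\mathcal C$. *Strict complementarity* means that $\mathcal C=L$, and it is automatic at interior points. We call $\hat x$ a *strict saddle* if strict complementarity holds and the second-order necessary condition fails. The Hessian may be singular on $L$.

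**Theorem 2** *From every initial population, the following hold with probability one.*

*(a) Some refining subsequence converges to a point that is not a strict saddle. In particular, $\{x_t^*\}$ does not converge to a strict saddle.*

*(b) If $\sup_{s\le t}\Delta_t/\Delta_s<\infty$, then no refining subsequence converges to a strict saddle.*

The condition in (b) holds if there are finitely many expansions, or if $\Delta_t$ is capped at a fixed multiple of the smallest step length used so far. Combining Theorems 1 and 2 gives the following.

**Corollary 1** *Let $f$ be the restriction of a $C^2$ function, and let strict complementarity hold at every KKT point in the level set. With probability one, some refining subsequence converges to a KKT point that satisfies the second-order necessary condition. Under the condition in (b), every refining subsequence does.*

Assumption 1 cannot simply be dropped. Consider $f(x)=x_1^2+x_2^2+3x_1x_2$ on $[-1,1]^2$ with the coordinate pattern, an example in the spirit of [1]. Start all individuals at the origin, and let **compose** keep the best $N$ of the parents and offspring. The population then stays at this strict saddle forever.

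One lucky step of negative curvature does not prove Theorem 2. It gains an amount of order $\Delta_t^2$, whereas $f(x_t^*)-f(\hat x)$ can be much larger. For example, this gap is typically of order $\Delta_t$ when the lattice misses an active constraint. We therefore show that a lucky start can trigger a sustained descent.

**Proposition 2** *Let $\hat x$ be a strict saddle. There is $p_0>0$ such that for every $K>1$ there are an open ball $U$ about $\hat x$, with $f$ bounded on $U\cap\Omega$, and $\delta_0>0$ with the following property. Suppose that a blocked stage begins with best point in $U$ and step length $\delta\le\delta_0$. Then with conditional probability at least $p_0$, before the step length falls below $\delta$,*

*(i) the best value decreases by at least $\delta^2$, and*

*(ii) the step length reaches $K\delta$, or the best value falls below $\inf_{U\cap\Omega}f$.*

It is essential for part (a) that $p_0$ does not depend on $K$. Deducing nonconvergence from a uniform escape probability is a standard scheme in stochastic approximation [16]. The idea that drift away from a saddle keeps the step length from decaying appears in [9].

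### 3.2 Convergence Proofs

Let $\mathcal F_t$ be the history at the start of iteration $t$. We use Lévy's zero-one law in this form: for any event $E$ determined by the run, almost surely $E$ occurs if $\limsup_tP(E\mid\mathcal F_t)>0$.

A *walk* is a sequence of feasible moves in consecutive iterations. The first move is from the best point, and each later move is from the point just produced. The offsets may depend on the history. A prescribed walk of at most $\ell$ moves has conditional probability at least $\pi^\ell$. After its first move, the population consists of points of the walk.

Our walks never return to the current best point after leaving it. Since a pattern has at least two offsets, only the first move of such a walk can cause a contraction. Even that is impossible if the walk starts at the beginning of a stage.

Fix a strict saddle $\hat x$. Let $P$ be the orthogonal projection onto $L$, let $Q$ be the projection onto $L^\perp$, and put

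$$g(x)=P\nabla f(x),\qquad H=P\nabla^2f(\hat x)P,\qquad G=G_I\cap L.$$

Since $L$ is a face of $T$, the symmetric set $G$ positively spans $L$. Let $B_r$ be the closed ball of radius $r$ about $\hat x$, and let

$$\omega=r+\sup_{x\in B_r}\|\nabla^2f(x)-\nabla^2f(\hat x)\|.$$

We take $r$ so small that $\omega\le1$, $\Omega\cap B_r=(\hat x+T)\cap B_r$, and $I\subseteq I(x,\epsilon)$ on $B_r$. The letters $c$ and $C$ denote positive constants that depend on the problem, the algorithm and $\hat x$, but not on $r$ or $K$. Step lengths are taken small after $r$ is fixed, so that all walks below stay in $B_r$.

Strict complementarity and continuity give, for small $r$,

$$\nabla f(x)^TQd\ge c\|Qd\|\qquad(x\in B_r,\ d\in T).\tag2$$

There is $\kappa>0$ such that for each $x\in\Omega\cap B_r$, some $s\in G$ satisfies

$$f(x+\alpha s)\le f(x)-\kappa\alpha\|g(x)\|+C\alpha^2\tag3$$

whenever $\alpha\ge0$ and $x+\alpha s\in B_r$. Finally, if $v\in L$ and $x,x+v\in\Omega\cap B_r$, then

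$$\begin{aligned}|f(x+v)-f(x)-g(x)^Tv-\tfrac12v^THv|&\le\omega\|v\|^2,\\ \|g(x+v)-g(x)-Hv\|&\le\omega\|v\|.\end{aligned}\tag4$$

Let $\beta$ be a positive integer that bounds $|a_i^Ts|$ for all $i$ and all offsets $s$.

**Lemma 1** *Let $r$ be small. If a stage with best point $x\in B_{r/2}$ and small step length $\delta$ is blocked, then $\|g(x)\|\le C\delta$ and $\|Q(x-\hat x)\|\le C\delta$.*

**Proof.** The first bound follows from (3). Let $I'=\{i\in I\mid b_i-a_i^Tx<\beta\delta\}$. For each $s\in G_{I'}\cap T_{I'}$, the point $x+\delta s$ is feasible and no better than $x$. There are finitely many offsets, so for small $r$ an offset with $\nabla f(\hat x)^Ts<0$ is a descent direction throughout $B_r$. Hence $\nabla f(\hat x)^Td\ge0$ on $T_{I'}$.

By Farkas' lemma, $-\nabla f(\hat x)=\sum_{i\in I'}\eta_ia_i$ with $\eta_i\ge0$, and we fix these multipliers once for each $I'$. By (2) and $g(\hat x)=0$,

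$$c\|Q(x-\hat x)\|\le\nabla f(\hat x)^T(x-\hat x)=\sum_{i\in I'}\eta_i(b_i-a_i^Tx)\le C\delta.\qquad■$$

In the next two lemmas, a blocked stage begins with best point $x\in B_{r/4}$ and small step length $\delta$, and

$$\phi(w)=\nabla f(x)^TQ(w-\hat x).$$

This function measures the first-order cost of lying off the active face. The following lemma removes as much of this cost as the lattice allows.

**Lemma 2** *There is a walk of at most $C$ moves, without contraction, that ends with a step length $\delta'\in[\delta,C\delta]$ and a best point $x'$ such that the following hold. The function $\phi$ has a minimizer $y$ over $(x'+\delta'\mathbf Z^n)\cap(\hat x+T)$ with*

$$f(x')\le f(y),\qquad\|x'-x\|\le C\delta,\qquad\|y-x\|\le C\delta,$$

*and one further move cannot cause a contraction.*

**Proof.** We proceed in rounds. A round begins at the start of a stage, with best point $u$ and step length $\Delta\ge\delta$. Suppose that $\phi(u)\le\phi(x)+\delta$, as is true in the first round. By Lemma 1 and (2), every $w\in\hat x+T$ with $\phi(w)\le\phi(u)$ satisfies $\|Q(w-\hat x)\|\le C_1\delta$, where $C_1$ is the same in all rounds.

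The group $Q\mathbf Z^n$ is discrete, because $d\mapsto(a_i^Td)_{i\in I}$ is injective on $L^\perp$ and integer-valued on $Q\mathbf Z^n$. Both $\phi(w)$ and membership of $w$ in $\hat x+T$ depend only on $Qw$. Hence $\phi$ has a minimizer $y$ over $(u+\Delta\mathbf Z^n)\cap(\hat x+T)$, and we can take $(y-u)/\Delta$ from a fixed finite subset of $\mathbf Z^n\cap\operatorname{span}T$. We take $y=u$ if $Qy=Qu$. By discreteness, this is the case once $\Delta/\delta$ exceeds a constant.

By Assumption 2, $(y-u)/\Delta$ is a sum of at most $q$ vectors of $G_I\cap\operatorname{span}T$, for a constant $q$. Let $v$ be the sum of the vectors in $G_I\cap T$. For $i\in I$, either $a_i$ is orthogonal to $T$ or $a_i^Tv\le-1$. Consider the following path.

1. Go from $u$ to $u+q\beta\Delta v$ along vectors of $G_I\cap T$.
2. Add the at most $q$ vectors, arriving at $y+q\beta\Delta v$. Every slack with $i\in I$ that can change is initially at least $q\beta\Delta$, so these steps are feasible.
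3. Reverse the feasible path that leads from $y$ to $y+q\beta\Delta v$ as in step 1.

Delete any loops and follow this path. If it is completed without an expansion, stop. Otherwise begin a new round after the first expansion.

Each new round at least doubles $\Delta$. The number of rounds is therefore bounded by a constant, provided that the condition on $\phi(u)$ persists. Within that many rounds we have $\|u-x\|\le C\delta$. Lemma 1 then gives

$$0\ge f(u)-f(x)=\phi(u)-\phi(x)+O(\delta^2),$$

so the condition does persist for small $\delta$.

The last path contains $y$ and the final best point $x'$, which proves the stated inequalities. If this path is empty, no offset is marked at the end. Otherwise at most one is marked, and both $L$ and $L^\perp$ are nontrivial. Then $n\ge2$ and the pattern has at least four offsets. This proves the last claim. ■

Below the value $f(y)$, a substantial decrease forces a large gradient along the face.

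**Lemma 3** *Let $y$ be as in Lemma 2. Suppose that $w\in\Omega\cap B_r\cap(y+\delta'\mathbf Z^n)$, $f(w)\le f(y)$ and $\|w-y\|\le\rho$, where $\delta\le\rho\le r$. Then*

$$f(y)-f(w)\le C_2\left(\|g(w)\|^2+\delta\rho+\omega\rho^2\right).$$

**Proof.** Let $d=w-y$. Since $\|y-x\|$ and $\|g(x)\|$ are $O(\delta)$, Taylor's theorem gives

$$f(w)-f(y)=\phi(w)-\phi(y)+\tfrac12d^T\nabla^2f(\hat x)d+O(\delta\rho+\omega\rho^2).\tag5$$

As $f(w)\le f(y)$, we get $\phi(w)\le C(\delta+\rho^2)$. By (2), Lemma 1 and $\rho\le\omega$, it follows that $\|Qd\|\le C(\delta+\omega\rho)$. We may therefore replace $\nabla^2f(\hat x)$ by $H$ in (5). Since $\phi(w)\ge\phi(y)$,

$$f(y)-f(w)\le\tfrac12|d^THd|+C(\delta\rho+\omega\rho^2).$$

The bound on $Qd$ also gives $g(w)=Hd+O(\delta+\omega\rho)$. Finally, $|d^THd|\le\|Hd\|^2/\sigma$, where $\sigma$ is the least modulus of a nonzero eigenvalue of $H$. These three estimates prove the lemma. ■

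The next lemma exploits negative curvature. The step length may expand during a walk, so we cannot simply prescribe a sum of offsets.

**Lemma 4** *For each $K_1\ge1$ there is a constant $C(K_1)$ such that the following holds for small $r$ and then for small $\Delta$. Let the best point be $x\in B_{r/2}$, let the step length be $\Delta$, and suppose that $\|g(x)\|\le K_1\Delta$. There is a walk of at most $C(K_1)$ moves which, unless its first move causes a contraction, ends as follows. For some $\rho\in[\Delta,C(K_1)\Delta]$, the population is within distance $\rho$ of $x$, the step length is at most $\rho$, and the best value is at most $f(x)-K_1\Delta\rho$.*

**Proof.** In each case we choose a large integer $J$, depending on $K_1$, and then take $r$ small. Step lengths do not decrease during the walk.

*Case 1: $s^THs\le0$ for all $s\in G$.* Since $H\ne0$ and $G=-G$ spans $L$, there are $s_1,s_2\in G$ with $s_1^THs_2=-\gamma<0$. The vector $s_2$ is not a negative multiple of $s_1$, because $s_1^THs_1\le0$. Make $J$ moves along $s_1$ and then $J$ moves along $s_2$. No point is visited twice. The walk ends at $x+v$, where $v=\alpha_1s_1+\alpha_2s_2$ and

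$$J\Delta\le\alpha_1\le\alpha_2\le J\Theta^{2J}\Delta.$$

We have $\frac12v^THv\le-\gamma\alpha_1\alpha_2$, so (4) gives

$$f(x+v)-f(x)\le-\alpha_2\Delta\left(\gamma J-CK_1-C\omega J\Theta^{2J}\right).$$

The conclusion follows with $\rho=C\alpha_2$.

*Case 2: $s^THs>0$ for some $s\in G$.* Choose the sign of $s$ so that $g(x)^Ts\ge0$. Since $G$ positively spans $L$, some finite sum $z$ of vectors of $G$ has $z^THz<0$. Replacing $z$ by a multiple, we may assume that $(z\pm s)^TH(z\pm s)<0$.

Consider the path with step length $\Delta$ that takes $J$ steps along $s$ and then runs $J$ times through the summands of $z$. By (4), no point of the first part is better than $x$. The endpoint $x+J\Delta(s+z)$ is better, since its value is at most $f(x)+CK_1J\Delta^2-cJ^2\Delta^2$.

The vectors $Hs$ and $Hz$ are linearly independent, because $(s^THs)(z^THz)-(s^THz)^2<0$. Each point $w$ of the second part has the form $x+\Delta(Js+jz+e)$, with $0\le j\le J$ and $\|e\|\le C$. By (4),

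$$\|g(w)\|\ge(cJ-C-K_1-C\omega J)\Delta\ge c'J\Delta>K_1\Delta,$$

where $c'=c/2$. In particular, $w\ne x$. Follow the path to its first point $w$ that is better than $x$. The step length is unchanged until $w$ is reached.

Now take the offset $s'$ given by (3) at $w$. For a small constant $c''$ and $0\le\alpha\le\bar\alpha=c''J\Delta$,

$$f(w+\alpha s')\le f(x)-\tfrac12\kappa c'J\Delta\alpha.$$

Move along $s'$ until the sum $\alpha$ of the step lengths first reaches $\bar\alpha/(1+\Theta)$. The first step length is at most $\Theta\Delta\le\bar\alpha$, and each later one is at most $\Theta$ times its predecessor. Hence the final $\alpha$ is at most $\bar\alpha$. The whole walk has at most $CJ$ moves and gains at least $cJ^2\Delta^2$. The conclusion follows with $\rho=CJ\Delta$. ■

**Proof.**[Proposition 2] We first record what can be gained from any state with best point $w\in B_{r/2}$ and small step length $h$. Choose a constant $K_0\ge1$ such that, if $\|g(w)\|\ge K_0h$, the move given by (3) gains at least $\kappa h\|g(w)\|/2$. If $\|g(w)\|<K_0h$, use Lemma 4 with $K_1=\Theta K_0$, starting again if the first move causes a contraction. Thus there are constants $\ell$ and $p=\pi^\ell$ such that, with conditional probability at least $p$, the next $\ell$ iterations lower the best value by at least

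$$c\,h\,(h+\|g(w)\|).\tag6$$

*The initial walks.* Let $M\ge1$ be a constant that we fix below, independently of $K$. Perform the walk of Lemma 2, after which $\|g(x')\|\le C\delta'$. Then perform the walk of Lemma 4, with $K_1$ a sufficiently large multiple of $M$. Both walks occur with probability at least $2p_0$, where $p_0>0$ depends on $M$ but not on $K$.

They contain no contraction and they achieve (i). Afterwards, for some $R_0\in[\delta,C(M)\delta]$,

- the population lies in $y+\delta'\mathbf Z^n$, within distance $R_0$ of $y$;
- the step length lies in $[\delta',R_0]$;
- the best value is at most $f(y)-M\delta R_0$.

We condition on this history and show that (ii) follows with probability at least $1/2$. We take $U$ and $\delta_0$ so small that $y\in B_{r/4}$.

*Regular blocks.* Divide the subsequent iterations into blocks $k=0,1,\dots$ of length $\ell$. At the start of block $k$, let $h_k$ be the step length and let $f(y)-D_k$ be the best value. Put

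$$R_k=R_0+h_0+\dots+h_{k-1},\qquad\Gamma=1+\Theta^\ell\ge3.$$

Then $R_{k+1}\le\Gamma R_k$. By (P2), the population stays within distance $C_3R_k$ of $y$ during block $k$, for a constant $C_3\ge1$. Call block $k$ *regular* if $h_k<K\delta$, $C_3R_k\le r/4$, and

$$D_k\ge C_4(\delta R_k+\omega R_k^2).\tag7$$

Let $k^*$ be the index of the first block that is not regular.

Choose $C_4\ge2C_2C_3^2$. By Lemma 3, during a regular block every best point $w\in y+\delta'\mathbf Z^n$ satisfies

$$\|g(w)\|^2\ge\frac{D_k}{2C_2}\ge\frac{C_4\delta^2}{2C_2}.\tag8$$

Since $\delta'\le C\delta$, we can also choose $C_4$ so large that, by Lemma 1, no stage with such a best point and with step length less than $\Theta\delta'$ is blocked. By induction on the iterations and (P1), the step length stays at least $\delta'$, and the population stays in $y+\delta'\mathbf Z^n$, up to the start of block $k^*$. In particular, $R_k$ grows by at least $\delta$ in each regular block, so $k^*$ is finite.

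For $k<k^*$, let $\xi_k$ indicate that block $k$ achieves the gain (6). It equals one with conditional probability at least $p$. By (6) and (8), $\sqrt{D_{k+1}}\ge\sqrt{D_k}+c_1\xi_kh_k$ for a constant $c_1>0$. Hence

$$\sqrt{D_k}\ge c_1Z_k,\qquad Z_k=\sum_{j<k}\xi_jh_j\qquad(k\le k^*).\tag9$$

*A maximal inequality.* Let $a>0$. Since $1-e^{-v}\ge\frac12\min\{v,1\}$ for $v\ge0$, the process

$$\exp\Big(\frac1a\Big[\frac p2\sum_{j<k}\min\{h_j,a\}-Z_k\Big]\Big),$$

stopped at $k^*$, is a nonnegative supermartingale. So for each $u>0$, with probability at least $1-e^{-u}$,

$$Z_k\ge\frac p2\sum_{j<k}\min\{h_j,a\}-ua\qquad\text{for all }k\le k^*.\tag{10}$$

We use (10) to control the two terms in (7) separately.

*The first term.* For an integer $\nu\ge1$, take $a=\Gamma^{2\nu}R_0$ and $u=p\nu/4$. The first $j$ with $R_j\ge a$ has $R_j\le\Gamma a$. From that index on,

$$\log(R_{j+1}/R_j)\le\min\{h_j/a,\log\Gamma\}\le\min\{h_j/a,1\}\log\Gamma.$$

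Thus $R_k\ge\Gamma^{3\nu}R_0$ implies $\sum_{j<k}\min\{h_j,a\}\ge(\nu-1)a$. For large $\nu$, (10) then gives $Z_k\ge a$.

Choose a constant $\nu_0$ such that this is so for all $\nu\ge\nu_0$, and such that

$$\sum_{\nu\ge\nu_0}e^{-p\nu/4}\le\tfrac14,\qquad c_1^2\Gamma^{\nu_0-3}\ge2C_4.$$

With probability at least $3/4$, (10) holds for all these $\nu$. On this event, if $k\le k^*$ and $\Gamma^{3\nu}\le R_k/R_0<\Gamma^{3\nu+3}$ with $\nu\ge\nu_0$, then (9) gives

$$D_k\ge c_1^2\Gamma^{4\nu}R_0^2\ge c_1^2\Gamma^{\nu-3}\delta R_k\ge2C_4\delta R_k.$$

Now fix $M=\max\{1,2C_4\Gamma^{3\nu_0}\}$. If $R_k<\Gamma^{3\nu_0}R_0$, the same bound follows from $D_k\ge M\delta R_0$. None of these constants involves $K$.

*The second term.* Take $a=K\delta$ and $u=2$ in (10). Since $h_j<K\delta$ for $j<k^*$, with probability at least $1-e^{-2}>3/4$ we have

$$R_k\le R_0+\frac2p(Z_k+2K\delta)\le C(M,K)\sqrt{D_k}\qquad(k\le k^*).$$

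Here we used (9), $R_0\le C(M)\delta$ and $\delta\le\sqrt{D_k}$. Given $K$, we now fix $r$ so small that $2C_4\omega\,C(M,K)^2\le1$. Then $D_k\ge2C_4\omega R_k^2$.

*Conclusion.* With probability at least $1/2$ both bounds hold, so (7) is true at $k=k^*$. That block must be irregular for another reason. Either $h_{k^*}\ge K\delta$, or $C_3R_{k^*}>r/4$ and therefore

$$D_{k^*}\ge C_4\,\omega\,(r/4C_3)^2.$$

The right side is positive and does not depend on $U$ or $\delta_0$. By continuity, for small $U$ and $\delta_0$ the second alternative gives $f(y)-D_{k^*}<\inf_{U\cap\Omega}f$. This proves (ii). ■

**Proof.**[Theorem 2] (b) Fix an integer $K>1$. Countably many of the balls from Proposition 2 cover the set of strict saddles. If a refining subsequence converges to a strict saddle, then for one of these balls $U$, infinitely many blocked stages begin in $U$ with step length at most $\delta_0$. By the zero-one law, almost surely either the best value falls below $\inf_{U\cap\Omega}f$, or $\Delta_t\ge K\Delta_s$ for some $s\le t$. The first alternative is incompatible with infinitely many visits to $U$. Since $K$ is arbitrary, $\sup_{s\le t}\Delta_t/\Delta_s=\infty$.

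(a) For each strict saddle choose $K$ with $p_0\log K\ge1+\log\Theta$, and take the corresponding ball. Choose a countable subcover. The set $\mathcal R$ of limits of refining subsequences is compact and almost surely nonempty. It therefore suffices to prove that $P(\mathcal R\subset V)=0$ for every finite union $V$ of balls in the subcover. Let $\delta_0$ be the least of their step length bounds.

For each $\delta_1\in(0,\delta_0]$, almost surely only finitely many blocked stages begin in $V$ with step length in $(\delta_1/\Theta,\delta_1]$. Otherwise (i) and the zero-one law would give a further decrease of $(\delta_1/\Theta)^2$ after every iteration, although $f$ is bounded on $V\cap\Omega$. Almost surely this holds for all rational $\delta_1$ at once.

Suppose that $\mathcal R\subset V$. For some rational $\delta_1\le\delta_0$, all but finitely many contractions with step length at most $\delta_1$ occur in $V$; otherwise some refining subsequence would have its limit outside $V$. Hence only finitely many contractions start from a step length in $(\delta_1/\Theta,\delta_1]$. Every passage from above $\delta_1$ to below $\delta_1/\Theta$ needs such a contraction, and $\liminf_t\Delta_t=0$. So eventually $\Delta_t\le\delta_1$, and every contraction occurs in $V$.

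We now divide part of the run into *attempts*. When no attempt is in progress, one begins with the next blocked stage that has its best point in $V$ and step length $\delta\le\delta_0$. We use the first ball $U$ that contains this point, and its constant $K$. The attempt succeeds when (ii) occurs, and fails if the step length first falls below $\delta$. Each attempt almost surely ends, and it ends at the beginning of a stage.

Let $Y_j=\log K$ if attempt $j$ succeeds, $Y_j=-\log\Theta$ if it fails, and $Y_j=1$ if it never begins. These variables are bounded and have conditional means at least one. By the strong law for bounded martingale differences, $\sum_{j\le k}Y_j\to\infty$ almost surely.

On the event $\mathcal R\subset V$, every late contraction belongs to an attempt. So there are infinitely many attempts, and eventually the step length does not decrease between them. For each ball, at most one attempt ends with a value below $\inf_{U\cap\Omega}f$. Hence, for all large $j$, the logarithm of the step length changes by at least $Y_j$ from the start of attempt $j$ to the start of attempt $j+1$. It therefore tends to infinity, which contradicts $\Delta_t\le\delta_1$. ■

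## 4 Analysis Without Strict Complementarity

When strict complementarity fails, the directions of negative curvature may all point away from the active face. Saddle points on the boundary are difficult even for gradient methods: projected gradient descent from a random start can converge to one with positive probability [15].

Following Bonnans [7], we call a KKT point $\hat x$ *semistable* if $d=0$ is the only KKT point of

$$\min\{\tfrac12d^T\nabla^2f(\hat x)d\mid d\in\mathcal C\}.\tag{11}$$

This holds under strict complementarity when the Hessian is nonsingular on $L$. It also holds at points such as the origin for $f(x)=x_1^2-x_2^2$ with $x_2\ge0$, where the multiplier vanishes.

**Theorem 3** *Let $f$ be the restriction of a $C^2$ function, and let every KKT point in the level set be semistable. From every initial population, with probability one some refining subsequence converges to a strict local minimizer. If these KKT points have distinct values, then every refining subsequence converges to that minimizer.*

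No bound on the cumulative expansion is needed. We first adapt the usual error bound for semistable solutions to blocked stages.

**Lemma 5** *A semistable KKT point $\hat x$ is isolated among KKT points. Every blocked stage with best point $x$ near $\hat x$ and step length $\delta$ satisfies $\|x-\hat x\|\le C\delta$.*

**Proof.** If the bound fails, there are blocked pairs $(x_k,\delta_k)$ with $r_k=\|x_k-\hat x\|\to0$, $\delta_k/r_k\to0$ and $(x_k-\hat x)/r_k\to d\in T$, where $\|d\|=1$. Let $I'=\{i\in I\mid a_i^Td=0\}$. The other constraints have slack at least $cr_k$ at $x_k$ for large $k$. Hence every $s\in G_{I'}\cap T_{I'}$ is a feasible offset, and $\nabla f(x_k)^Ts\ge-C\delta_k$. For each $v\in T_{I'}$ it follows that

$$\nabla f(\hat x)^Tv+r_k\,v^T\nabla^2f(\hat x)d\ge-o(r_k).$$

Taking $v=\pm d$ shows that $d\in\mathcal C$. Taking $v=e-d$ with $e\in\mathcal C$ gives $(e-d)^T\nabla^2f(\hat x)d\ge0$. Thus $d$ is a nonzero KKT point of (11), a contradiction. The same argument with $\delta_k=0$ applies to KKT points $x_k\to\hat x$. ■

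**Proof.**[Theorem 3] The KKT points in the level set form a compact set, which is finite by Lemma 5. Let $\mathcal Z$ consist of those that are not strict local minimizers, and let $U$ be a union of small open balls about them.

For each $\hat x\in\mathcal Z$, the quadratic in (11) takes a negative value on $\mathcal C$. Otherwise each of its zeros in $\mathcal C$ would be a KKT point of (11). By semistability it would then be positive on $\mathcal C\setminus\{0\}$, which is the classical sufficient condition for a strict local minimizer.

The face $\mathcal C$ of $T$ is generated by $G_I\cap\mathcal C$. So some finite sum $z$ of these offsets has $z^T\nabla^2f(\hat x)z<0$. Suppose that a blocked stage begins at $x$ near $\hat x$, with small step length $\Delta$. Lemma 5 gives $\nabla f(x)^Tz=O(\Delta)$, and for a large fixed $J$,

$$f(x+J\Delta z)\le f(x)+CJ\Delta^2-cJ^2\Delta^2<f(x).$$

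The path through the summands is feasible, since they lie in $T$. Delete its loops and stop at the first improvement. This gives a walk that ends the stage with an improvement. Its length is at most a constant $\ell$.

Now let a blocked stage begin at $x\in U$ with small step length $\delta$. Consider the run until the step length first falls below $\delta$, which happens almost surely. Call a stage *dangerous* if it is blocked, its best point is in $U$, and its step length lies in $[\delta,\Theta\delta)$. We prescribe the walk above at the beginning of every dangerous stage.

After the first move the population lies in $x+\delta\mathbf Z^n$, and by (P1) it stays there. By Lemma 5, the best point of a dangerous stage is within $C\Theta\delta$ of $\mathcal Z$. The coset contains at most $M$ such points, for a constant $M$. A point that has been improved upon never becomes the best point again, so at most $M$ walks are needed.

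With conditional probability at least $\pi^{\ell M}$, all the prescribed walks occur and no dangerous stage ends in a contraction. The contraction that first takes the step length below $\delta$ starts from a step length in $[\delta,\Theta\delta)$. It must then occur outside $U$.

Let $E_k$ be the event that some contraction after iteration $k$ occurs outside $U$ with step length at most $1/k$. If a refining subsequence converges to a point of $\mathcal Z$, then $\limsup_tP(E_k\mid\mathcal F_t)\ge\pi^{\ell M}$ for every $k$. Almost surely all the $E_k$ then occur, and some refining subsequence has its limit outside $U$.

With Proposition 1, this shows that almost surely some refining subsequence has its limit outside $\mathcal Z$. By Theorem 1, that limit is a strict local minimizer. All limit points have the value $\lim_tf(x_t^*)$, which gives the last assertion. ■

## 5 Discussion

The first-order theory uses only the mutations of the best point. Our second-order results depend on the rest of the population. The example in Section 3.1 shows that a change in the replacement rule alone can decide whether an EPSA remains at a saddle point. This gives a concrete reason to let inferior offspring survive.

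Our results are asymptotic. The probability $p_0$ is very small when the cone of negative curvature is narrow, and we have proved no bound on the time needed to leave a saddle point.

Three cases remain open. We do not know whether Theorem 2(b) holds when the cumulative expansion is unbounded. We do not treat KKT points at which both strict complementarity and semistability fail. Finally, property (P1) relies on $\tau$ being an integer, so other rational step length factors would need a different argument.
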